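# The number of solutions of symmetric generalized inverse eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider symmetric $n\times n$ pencils $A(c)-\lambda B(c)$ which are affine in $n$ real parameters, at most $q$ of which enter $B(c)$. We study the largest possible number $N(n,q)$ of regular solutions $c$ at which $B(c)$ is positive definite and the pencil has $n$ prescribed distinct eigenvalues. For constant $B$ this number is $n!$. We prove that $(N(n,q)/n!)^{1/q}$ equals $(n/q)(1+\ln(n/q))$ up to absolute constant factors, for all $1\le q\le n$. For $q=1$ the ratio $N(n,1)/n!$ lies asymptotically between $\frac12 n\ln n$ and $n\ln n$. For $q\ge n/2$ it is at least $(2-o(1))^n$, even with positive semidefinite coefficient matrices and positive parameters, while it never exceeds $\mathrm e^n$.

*AMS classification:* 15A29; 65F18; 14P05

*Keywords:* Eigenvalue; Inverse problems; Definite pencil; Mixed volume; Patchworking

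## 1. Introduction

Let $A_0,\dots,A_n$ and $B_0,\dots,B_q$ be real symmetric $n\times n$ matrices, where $0\le q\le n$, and put

$$A(c)=A_0+\sum_{j=1}^n c_jA_j,\qquad B(c)=B_0+\sum_{j=1}^q c_jB_j. \tag{1}$$

We are concerned with the following generalized inverse eigenvalue problem.

**GIEP.** For real numbers $\lambda_1>\dots>\lambda_n$, determine the vectors $c\in\mathbb R^n$ for which $B(c)$ is positive definite and $A(c)x=\lambda B(c)x$ has the eigenvalues $\lambda_1,\dots,\lambda_n$.

In structural design $A(c)$ is a stiffness matrix, $B(c)$ is a mass matrix, and the solutions are the designs with given frequencies. They can be computed by the Newton method of Dai and Lancaster [4] or by the QR-like algorithm of Dai [2]. See [13] for an account of later methods.

We call a solution *regular* if the Jacobian of the eigenvalues with respect to $c$ is nonsingular there. For distinct eigenvalues this is exactly the rank hypothesis in Dai's local convergence theorem [2, Theorem 3.2]. That theorem deals with one solution at a time. We ask how many such solutions a single problem can have. Let $N(n,q)$ be the maximum number of regular solutions, taken over all families (1) and all $\lambda_1>\dots>\lambda_n$.

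For constant $B$ the answer is classical. Friedland [5] showed that the additive problem has at most $n!$ complex solutions, and generically exactly $n!$. Bézout's theorem and the example $A(c)=\operatorname{diag}(c)$, $B=I$ give $N(n,0)=n!$. Complex solutions of more general matrix completion problems are studied in [6,8].

For variable $B$, Ji [7] and Dai, Bai and Wei [3] obtained solvability conditions by treating the equations $\det(A(c)-\lambda_iB(c))=0$ as a multiparameter eigenvalue problem; see also [12]. This formulation gives $N(n,q)\le n^n$ at once. It does not say how many of the roots can be real with a positive definite mass matrix. We know of no earlier result on the growth of $N(n,q)$ between $n!$ and $n^n$.

Put

$$\Phi=\frac nq\Bigl(1+\ln\frac nq\Bigr).$$

We prove that there is an absolute constant $C_0>0$ such that

$$n!\,(C_0\Phi)^q\le N(n,q)\le n!\,(\mathrm e^2\Phi)^q,\qquad 1\le q\le n. \tag{2}$$

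Thus, for fixed $q$, each parameter admitted into the mass matrix multiplies the maximal number of designs by a factor of order $n\ln n$. At the two ends of the range we obtain more precise estimates. As $n\to\infty$,

$$\bigl(\tfrac12-o(1)\bigr)n\ln n\le \frac{N(n,1)}{n!}\le 1+n\ln n,\qquad (2-o(1))^n\le\frac{N(n,n)}{n!}\le \mathrm e^n. \tag{3}$$

We do not determine the sharp constants in (3).

Section 2 turns the GIEP into a polynomial system and gives a criterion for producing regular solutions. Section 3 contains an upper bound and two constructions, from which (2) and (3) follow. Examples are given in Section 4.

We write $[n]=\{1,\dots,n\}$ and $H_n=1+\frac12+\dots+\frac1n$. The unit vectors are denoted by $e_1,e_2,\dots$, and $e_0=0$.

## 2. Polynomial equations and dominant terms

Define polynomials $D_k$ and numbers $\kappa_k$ by

$$\det(A(c)+tB(c))=\sum_{k=0}^nD_k(c)t^{n-k},\qquad \prod_{i=1}^n(t+\lambda_i)=\sum_{k=0}^n\kappa_kt^{n-k}.$$

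If $B(c)$ is positive definite, then $c$ solves the GIEP if and only if

$$G_k(c):=D_k(c)-\kappa_kD_0(c)=0,\qquad k=1,\dots,n. \tag{4}$$

The algorithm in [2] works instead with $f=(r_{nn}^{(1)},\dots,r_{nn}^{(n)})^T$. Here $r_{nn}^{(i)}$ is the last diagonal entry in a column pivoted QR decomposition of $A(c)-\lambda_iB(c)$.

**Lemma 2.1.** *For a solution $c^*$ of the GIEP the following are equivalent: $c^*$ is regular; the Jacobian of $f$ at $c^*$ is nonsingular; the Jacobian of $(G_1,\dots,G_n)$ at $c^*$ is nonsingular.*

**Proof.** Near $c^*$ we have

$$\det(A(c)-\lambda_iB(c))=\det B(c)\prod_{j=1}^n(\lambda_j(c)-\lambda_i)=\pm\det R_{11}^{(i)}(c)\,r_{nn}^{(i)}(c).$$

Here $\lambda_j(c)$ are the eigenvalues in decreasing order, and the leading block $R_{11}^{(i)}(c)$ is continuous and nonsingular [2, Theorem 2.3]. So the gradient of the left side at $c^*$ is a nonzero multiple of $\nabla\lambda_i(c^*)$, and also of $\nabla r_{nn}^{(i)}(c^*)$. The left side also equals $\sum_{k=1}^n(-\lambda_i)^{n-k}G_k(c)$, and the Vandermonde matrix $((-\lambda_i)^{n-k})$ is nonsingular. $\square$

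The mixed volume $\operatorname{MV}(P_1,\dots,P_n)$ of polytopes in $\mathbb R^n$ is the coefficient of $t_1\cdots t_n$ in $\operatorname{vol}(t_1P_1+\dots+t_nP_n)$. It is multilinear with respect to Minkowski addition.

**Theorem 2.2** (See [1]). *Suppose the exponent vectors of $n$ polynomials in $n$ variables lie in lattice polytopes $P_1,\dots,P_n$, respectively. Then the polynomials have at most $\operatorname{MV}(P_1,\dots,P_n)$ isolated common zeros in $(\mathbb C\setminus\{0\})^n$, with equality for generic coefficients.*

For lower bounds we use a large parameter $T$. Let each of $F_1,\dots,F_d$ be written as a finite sum of terms $\gamma T^\omega y^\mu$, where $y=(y_1,\dots,y_d)$, $\gamma\in\mathbb R\setminus\{0\}$ and $\omega\in\mathbb R$. The *level* of such a term at $x\in\mathbb R^d$ is $\omega+\mu^Tx$. We call $x$ *balanced* if two conditions hold:

1. In each $F_k$ exactly two terms have the highest level, and they have opposite signs.
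2. The differences $\mu_k-\mu_k'$ of their exponent vectors, $k=1,\dots,d$, are linearly independent.

The next lemma is the zero-dimensional case of Viro's patchworking, in the form due to Sturmfels [11]. We include the short proof.

**Lemma 2.3.** *If there are $M$ distinct balanced points, then for all large $T$ the system $F_1=\dots=F_d=0$ has at least $M$ positive solutions with nonsingular Jacobian.*

**Proof.** For a balanced $x$, substitute $y_j=T^{x_j}\exp\xi_j$ and divide each equation by its highest power of $T$. As $T\to\infty$, the system converges in $C^1$ on compact sets to

$$\gamma_k\exp(\mu_k^T\xi)+\gamma_k'\exp(\mu_k'^{\,T}\xi)=0,\qquad k=1,\dots,d,$$

with $\gamma_k\gamma_k'<0$. The limit system has one real zero, and its Jacobian there is nonsingular. This zero therefore persists for large $T$. Since $\log_Ty_j\to x_j$, different balanced points give different solutions. $\square$

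We apply this to sums of rank one matrices. Speyer [10] used patchworking for determinants of positive definite matrices in a different setting, that of Horn's problem. Let

$$A=\sum_{f\in\mathcal A}T^{\omega_f}y_{o(f)}v_fv_f^T,\qquad B=\sum_{f\in\mathcal B}T^{\omega_f}y_{o(f)}v_fv_f^T, \tag{5}$$

where $\mathcal A,\mathcal B$ are disjoint finite index sets and $y_0=1$. We require any $n$ of the vectors $v_f\in\mathbb R^n$, $f\in\mathcal A\cup\mathcal B$, to be linearly independent. The summand $f$ has *level* $\omega_f+x_{o(f)}$, where $x_0=0$, and *owner* $o(f)\in\{0,\dots,d\}$.

**Lemma 2.4.** *Let $\lambda_i=T^{s_i}$ with $s_1>\dots>s_n$. Suppose that at $x$ the $n$ highest levels of $A$ are $\alpha_1>\dots>\alpha_n$, and the $n$ highest levels of $B$ are $\beta_1<\dots<\beta_n$. Suppose that the remaining levels of each matrix are strictly lower, and that*

$$\alpha_i-\beta_i=s_i,\qquad i=1,\dots,n. \tag{6}$$

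*Then each $G_k$ has exactly two terms of highest level, and they have opposite signs. The $n$ exponent differences span the same space as the vectors $e_{o_i}-e_{o_i'}$, where $o_i$ and $o_i'$ are the owners of $\alpha_i$ and $\beta_i$.*

**Proof.** By the Cauchy–Binet formula, $D_k$ has one positive term for each choice of $k$ summands of $A$ and $n-k$ summands of $B$. Its level is the sum of the chosen levels. So $D_k$ has a unique highest term, of level

$$\alpha_1+\dots+\alpha_k+\beta_{k+1}+\dots+\beta_n.$$

Likewise $\kappa_kD_0$ has a unique highest term, of level $s_1+\dots+s_k+\beta_1+\dots+\beta_n$. These levels agree by (6). The exponent difference is $\sum_{i\le k}(e_{o_i}-e_{o_i'})$. $\square$

In this situation $A$ and $B$ are positive definite for every positive $y$.

## 3. The number of regular solutions

We begin with the upper bound.

**Theorem 3.1.** *For $0\le q\le n$,*

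$$N(n,q)\le U(n,q):=n!\sum_{S\subseteq[n],\ |S|\le q}\ \prod_{k\in S}\frac{n-k}{k}. \tag{7}$$

*Here $U(n,0)=n!$, $U(n,1)=n!\,(1+n(H_n-1))$ and $U(n,n)=n^n$. Moreover, $U(n,q)\le n!\,(\mathrm e^2\Phi)^q$ for $q\ge1$.*

**Proof.** Take finitely many regular solutions. After a translation of $c$, which preserves the form (1), none of them has a zero coordinate. By Lemma 2.1 they are isolated complex zeros of (4).

Let $\Delta_j$ be the convex hull of $e_0,\dots,e_j$. The polynomial $D_k$ is a signed sum of products of a minor of $A$ of order $k$ and a minor of $B$ of order $n-k$. So the exponent vectors of $G_k$ lie in $k\Delta_n+(n-k)\Delta_q$.

The mixed volume of $i$ copies of $\Delta_q$ and $n-i$ copies of $\Delta_n$ counts the solutions of a generic linear system. It is $1$ for $i\le q$ and $0$ otherwise. Theorem 2.2 and multilinearity give (7). The three special values follow directly.

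For the last assertion put $\Lambda=1+\ln(n/q)$ and $\eta=n/\Phi=q/\Lambda$. Since $\Phi\ge1$,

$$\frac{U(n,q)}{n!}\le\Phi^q\prod_{k=1}^n\Bigl(1+\frac\eta k\Bigr).$$

Also $1+\Phi\le2\Lambda\mathrm e^{\Lambda-1}\le\mathrm e^{2\Lambda-1}$. Hence the logarithm of the product is at most

$$\int_0^n\ln\Bigl(1+\frac\eta t\Bigr)dt=n\ln\Bigl(1+\frac\eta n\Bigr)+\eta\ln(1+\Phi)\le2\Lambda\eta=2q.\qquad\square$$

The factor $(n-k)/k$ in (7) suggests a construction. A random permutation has a record, that is, a left-to-right maximum, at place $k$ with probability $1/k$ [9]. We shall attach solutions to records. The factor of order $n$ will come from letting many levels of a parameter pass, one after another, through the fixed levels of $B_0$.

**Construction 3.1.** Let $q,b\ge1$ and $2\le m\le n$. Let $E_{l,t}$ ($l\in[q]$, $t\in[b]$) be disjoint nonempty subsets of $[n]$.

1. Put $\delta_l=(2b)^{-l}$ and $\varepsilon=\delta_q/(2n)$.
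2. Prescribe $\lambda_i=T^{s_i}$, where $s_i=-(1+\varepsilon)i$ for $i\le m$ and $s_i=-n^2i$ for $i>m$.
3. For $a\in\mathbb R^n$ and $u\in\mathbb R^q$ let
$$A=\operatorname{diag}(a),\qquad B=\sum_{i=1}^nT^iv_iv_i^T+\sum_{l=1}^qu_l\sum_{j=0}^{n-m}T^{-jn}v_{lj}v_{lj}^T,$$
where any $n$ of the vectors $e_i,v_i,v_{lj}$ ($i\ge1$) are linearly independent.
4. Restrict $a$ by the linear equations
$$g_l(a):=T^{1-l}\sum_{f=1}^na_f+\sum_{t=1}^b(-1)^tT^{t\delta_l}\sum_{f\in E_{l,t}}a_f=0,\qquad l\in[q]. \tag{8}$$

When the forms $g_l$ are independent, this is a family (1). Its parameters are $u$ and $n-q$ linear coordinates on the subspace (8). Each $B_l$ with $l\ge1$ has rank $n-m+1$.

For a permutation $\sigma$ of $[n]$ put

$$p_{l,t}=\min\{i:\sigma(i)\in E_{l,t}\}\quad(t\in[b]),\qquad p_{l,0}=1.$$

Given $t_1,\dots,t_q\in[b]$, write $i_l=p_{l,t_l}$. We call $(\sigma;t_1,\dots,t_q)$ *admissible* if the following hold for every $l$.

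(i) $i_l<p_{l',t}$ whenever $(l',t)\in[q]\times[b]$ follows $(l,t_l)$ lexicographically.

(ii) $2\le i_l\le m$.

(iii) $t_l-t_l'$ is odd, where $t_l'$ is the largest $t\in\{0,\dots,b\}$ with $p_{l,t}<i_l$.

**Lemma 3.2.** *If there are $M\ge1$ admissible tuples, then for large $T$ Construction 3.1 gives a GIEP with at least $M\,q!\binom{n-m+q}{q}$ regular solutions.*

**Proof.** Fix an admissible tuple, a permutation $\pi$ of $[q]$, and integers $j_1,\dots,j_q\ge0$ with $J:=\sum_l j_l\le n-m$. There are $M\,q!\binom{n-m+q}{q}$ such choices. For each we find a balanced point of $G_1,\dots,G_n,g_1,\dots,g_q$ in the variables $(a,u)$.

Put $i_0=0$, $i_{q+1}=m+1$ and $i_l'=p_{l,t_l'}$. By (i) we have $i_1<\dots<i_q$, $t_l'<t_l$, and $p_{l,t}>i_{l-1}$ for $t\ge1$. So $i_l'$ equals $1$ or lies strictly between $i_{l-1}$ and $i_l$. In particular,

$$i_l'\notin\{i_1,\dots,i_q\}. \tag{9}$$

Define

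$$\varphi_l=(t_l-t_l')\delta_l-\varepsilon(i_l-i_l'). \tag{10}$$

Then $\delta_l/2<\varphi_l<b\delta_l$, and therefore $\frac12>\varphi_1>\dots>\varphi_q>0$. Define a nondecreasing sequence $d_1,\dots,d_m$ by

$$d_i=l\quad(i_l<i<i_{l+1},\ 0\le l\le q),\qquad d_{i_l}=l-1+\varphi_l\quad(l\in[q]).$$

*The levels of $B$.* Put $z_l=J+q+i_l-d_{i_l}$, and let the coordinate of $x$ belonging to $u_{\pi(l)}$ be $z_l+j_ln$. The integers $i_l-l$ are nondecreasing and lie in $[1,m-q]$, and the $\varphi_l$ decrease. Hence

$$J+q+1<z_1<\dots<z_q<n+1.$$

Besides $z_l$, the variable $u_{\pi(l)}$ owns $j_l$ levels above $n+1$, and its other levels are below $1$. So the $n$ highest levels of $B$ are:

- the integers $J+q+1,\dots,n$, with owner $0$;
- the $q$ numbers $z_l$;
- $J$ distinct numbers between $n+1$ and $n^2$.

Exactly $i_l-l$ of these integers lie below $z_l$. Listing the $n$ levels increasingly, we get

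$$\beta_i=J+q+i-d_i\qquad(i\le m).$$

Here $\beta_{i_l}=z_l$, and the other $\beta_i$ with $i\le m$ have owner $0$.

*The levels of $A$.* Let the coordinate of $x$ belonging to $a_{\sigma(i)}$ be $\alpha_i=s_i+\beta_i$. Then

$$\alpha_i=J+q-d_i-\varepsilon i>-1\quad(i\le m),\qquad \alpha_i=\beta_i-n^2i<-2n^2\quad(i>m).$$

As $0<\beta_i<n^2$, the whole sequence $\alpha_i$ is strictly decreasing. Thus Lemma 2.4 applies.

*The equations* (8). Each of the $b+1$ sums over $f$ in $g_l$ has a unique highest term, the one containing $a_{\sigma(p_{l,t})}$. Here $t=0$ refers to the first sum. Let $h_t$ be the level of this term minus $J+q+1-l$. There are three cases.

- If $p_{l,t}<i_l$, then $h_t=t\delta_l-\varepsilon p_{l,t}$. For $t\ge1$ this holds because $d_{p_{l,t}}=l-1$, and for $t=0$ because $d_1=0$. Since $\varepsilon n<\delta_l$, the largest of these values occurs only at $t=t_l'$. It is at least $-\varepsilon n\ge-\frac14$.
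- If $t=t_l$, then $h_t=t_l\delta_l-\varphi_l-\varepsilon i_l=h_{t_l'}$ by (10).
- If $p_{l,t}>i_l$, then either $p_{l,t}>m$ or $d_{p_{l,t}}\ge l$. In both cases $h_t\le b\delta_l-1\le-\frac12$.

So $g_l$ has exactly two highest terms, and their signs are opposite by (iii). They contain $a_{\sigma(i_l)}$ and $a_{\sigma(i_l')}$.

*Independence.* Let $(\xi,\zeta)\in\mathbb R^n\times\mathbb R^q$ be orthogonal to all $n+q$ exponent differences. By Lemma 2.4, $\xi_{\sigma(i)}$ equals the coordinate of $\zeta$ belonging to the owner of $\beta_i$, and it vanishes if that owner is $0$. From $g_l$ and (9) we get

$$\zeta_{\pi(l)}=\xi_{\sigma(i_l)}=\xi_{\sigma(i_l')}=0.$$

Hence $\zeta=0$ and $\xi=0$, and $x$ is balanced.

Finally, $x$ determines our choices. The order of its $a$-coordinates gives $\sigma$. Reducing its $u$-coordinates modulo $n$ into $(1,n+1)$ and ordering the results gives the $z_l$, the $j_l$ and $\pi$. Then $\lfloor z_l\rfloor=J+q+i_l-l$ gives $i_l$, and hence $t_l$.

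Lemma 2.3 now yields the stated number of positive zeros with nonsingular Jacobian. In particular the $g_l$ are independent, and the Jacobian of (4) on the subspace (8) is nonsingular at these zeros. They are regular solutions by Lemma 2.1. $\square$

For one parameter in the mass matrix, the two bounds are asymptotically within a factor of two.

**Theorem 3.3.** *Let $1\le r\le n-1$, and let $N_r(n)$ be the maximum number of regular solutions when $q=1$ and $\operatorname{rank}B_1\le r$. Then*

$$\frac r2\,(H_{n-r+1}-1)\le\frac{N_r(n)}{n!}\le1+rH_n. \tag{11}$$

*Consequently, as $n\to\infty$,*

$$\bigl(\tfrac12-o(1)\bigr)n\ln n\le N(n,1)/n!\le1+n\ln n.$$

**Proof.** Use Construction 3.1 with $m=n-r+1$, $b=n$ and $E_{1,t}=\{t\}$. An admissible tuple amounts to a permutation $\sigma$ and a place $i\in\{2,\dots,m\}$ at which $\sigma(i)$ exceeds $\max_{j<i}\sigma(j)$ by an odd number.

Let $\sigma$ be uniformly random. The set $\{\sigma(1),\dots,\sigma(i)\}$ is a uniform $i$-subset of $[n]$. Given this set, $\sigma(i)$ is its maximum with probability $1/i$. The number of $i$-subsets whose two largest elements differ by $g$ is $\binom{n-g}{i-1}$, which is nonincreasing in $g$. So the difference is odd with probability at least $\frac12$. Hence $M\ge\frac12n!\,(H_m-1)$, and Lemma 3.2 gives the lower bound in (11).

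Every minor of $B_0+c_1B_1$ has degree at most $r$. So the exponent vectors of $G_k$ lie in $k\Delta_n+r\Delta_1$, and the proof of Theorem 3.1 gives the upper bound in (11).

For the last assertion take $r=n-\lceil n/\ln n\rceil$ in the lower bound. The upper bound follows from (7) and $H_n-1\le\ln n$. $\square$

For general $q$ we take sets $E_{l,t}$ whose sizes decrease roughly geometrically.

**Theorem 3.4.** *The inequalities* (2) *hold for all $1\le q\le n$, with an absolute constant $C_0>0$. If $n\ge\mathrm e^{12}q$, then $N(n,q)\ge n!\,(\Phi/156)^q$.*

**Proof.** The upper bound is in Theorem 3.1. Put $L=\ln(n/q)$. If $L<12$, then $\Phi<13\mathrm e^{12}$, and $N(n,q)\ge n!$ suffices. So assume $L\ge12$, and put

$$m=\lfloor n/2\rfloor,\qquad b=\lceil L/q\rceil,\qquad p=qb,\qquad\theta=\frac L{2p}\le\frac12.$$

Let $\nu_p=8p$, let $\nu_j=\lceil\mathrm e^\theta\nu_{j+1}\rceil$ for $1\le j<p$, and let $\nu_0=n$. Since $18(L+1)\le\mathrm e^{L/2}$,

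$$\nu_1\le9p\,\mathrm e^{p\theta}\le9q(L+1)\mathrm e^{L/2}\le n/2.$$

Choose $[n]=V_0\supset V_1\supset\dots\supset V_p\supset V_{p+1}=\emptyset$ with $|V_j|=\nu_j$ for $j\le p$. Put $E_{l,t}=V_j\setminus V_{j+1}$ for $j=(l-1)b+t$.

Let $\sigma$ be uniformly random. For $j<p$, list $V_j$ in the order in which its elements occur in $\sigma$, and let $S_j\subset[\nu_j]$ be the set of places taken by $V_{j+1}$ in this list. The sets $S_j$ are independent and uniform. Indeed, $\sigma$ is specified bijectively by these sets together with the orders inside the sets $V_j\setminus V_{j+1}$.

Let $R_j$ be the event $1\notin S_j$, and let $R_p$ be the sure event. These events are independent, $\Pr(R_0)\ge\frac12$, and

$$\Pr(R_j)\ge1-\mathrm e^{-\theta}\ge\rho:=\frac L{3p}\qquad(1\le j\le p).$$

We must also control the first place $\tau$ at which an element of $V_p$ occurs in $\sigma$. If $\psi_j(i)$ is the $i$th smallest element of $S_j$, then $\tau=\psi_0\circ\dots\circ\psi_{p-1}(1)$. The mean of $\psi_j(i)$ is $i(\nu_j+1)/(\nu_{j+1}+1)$, and given $R_j$ it is $1+i\nu_j/(\nu_{j+1}+1)$. In either case the mean of $\psi_j(i)/(\nu_j+1)$ is at most $i/(\nu_{j+1}+1)+1/(\nu_j+1)$. So for any intersection $R$ of events $R_j$, independence gives

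$$\mathbb E(\tau\mid R)\le(n+1)\sum_{j=0}^p\frac1{\nu_j+1}\le\frac{n+1}4.$$

By Markov's inequality, $\Pr(\tau\le m\mid R)\ge\frac12$.

Now fix $t_1,\dots,t_q$. Suppose that $\tau\le m$, that $R_0$ holds, and that for every $l$:

- $R_{(l-1)b+t_l}$ holds;
- $R_{(l-1)b+t_l-1}$ holds if $t_l\ge2$.

Then (i) holds, $2\le i_l\le\tau\le m$, and $t_l'=t_l-1$. So the tuple is admissible. Summing the probabilities over $t_1,\dots,t_q$ gives

$$M\ge\tfrac14\,n!\,\bigl(\rho+(b-1)\rho^2\bigr)^q.$$

If $b=1$, the bracket equals $L/(3q)$. If $b\ge2$, then $L/q>b/2$, so $\rho>\frac16$ and the bracket is at least $b\rho^2\ge L/(18q)$. Also $q!\binom{n-m+q}q\ge(n/2)^q$. By Lemma 3.2,

$$\frac{N(n,q)}{n!}\ge\frac14\Bigl(\frac{nL}{36q}\Bigr)^q\ge\Bigl(\frac\Phi{156}\Bigr)^q.\qquad\square$$

When $q$ is comparable with $n$, the constant in (2) decides the exponential growth rate. A second construction, which treats $A$ and $B$ alike, does much better in this range. It also has the sign properties of a stiffness and mass model.

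**Theorem 3.5.** *Let $0<\gamma<2$. For all sufficiently large $n$ there is a GIEP with $q\le n/2$, with all $A_j$ and $B_j$ positive semidefinite, and with positive prescribed eigenvalues, which has at least $\gamma^nn!$ regular solutions in the positive orthant.*

**Proof.** Fix an integer $K\ge2$ and an even integer $D\ge2$. Assume first that $n=Dh$, where $2^{KD}$ divides $h$. Put

$$\rho_t=2^{-t}\quad(0\le t<K),\qquad\rho_K=2^{1-K},\qquad\rho_{K+1}=0,$$

so that $\rho_1+\dots+\rho_K=1$.

*The problem.* Consider the words $w$ in the alphabet $[K]$ of length $|w|\le D-1$. Write $wt$ for $w$ followed by the letter $t$. Define

$$h_\emptyset=h,\quad h_{wt}=\rho_th_w,\qquad \eta_\emptyset=\frac1{K+2},\quad\eta_{wt}=\frac1{t+\eta_w}.$$

The $h_w$ are integers, and their sum over the words of any one length is $h$. The $\eta_w$ lie in $(0,1)$. They are distinct, because the integer part of $1/\eta_w$ shows whether $w$ is empty and, if not, gives its last letter.

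Put $\bar\alpha_w=1/\eta_w$ for even $|w|$, $\bar\alpha_w=\eta_w$ for odd $|w|$, and $\bar\beta_w=1/\bar\alpha_w$. The $\bar\alpha_w$ are also distinct.

Call the $n$ pairs $(w,i)$ with $i\in[h_w]$ *slots*. A slot is even or odd according to the parity of $|w|$, and there are $n/2$ of each kind. Order the slots by decreasing $\bar\alpha_w$, and then by increasing $i$. For a small $\varepsilon>0$ put $\varepsilon_g=(4n)^{g+1}\varepsilon$, and prescribe the eigenvalues $T^{s_{w,i}}$, where

$$s_{w,i}=\bar\alpha_w-\bar\beta_w-i\varepsilon_{|w|}.$$

For small $\varepsilon$ these exponents decrease along the order of the slots. With vectors in general position as in (5), let

$$A(c)=\sum_{i=1}^hT^{\bar\alpha_\emptyset-i\varepsilon}v_iv_i^T+\sum_{l>n/2}c_l\sum_{j=0}^KT^{-j}v_{lj}v_{lj}^T,\qquad B(c)=\sum_{l\le n/2}c_l\sum_{j=0}^KT^{-j}v_{lj}v_{lj}^T.$$

*The choices.* Assign the parameters of $B$ bijectively to the even slots, and those of $A$ bijectively to the odd slots. For $|w|\le D-2$ choose $j_{w,i}\in\{0,\dots,K\}$ such that

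$$\#\{i:j_{w,i}\ge t\}=h_{wt}\qquad(t\in[K]). \tag{12}$$

For $|w|=D-1$ put $j_{w,i}=0$.

*The balanced point.* The parameter in slot $(w,i)$ receives the coordinate $z_{w,i}+j_{w,i}$, where $z_{w,i}$ is a number near $\eta_w$ still to be determined. Its positive levels are then $z_{w,i}+t$ for $0\le t\le j_{w,i}$, and its other levels are negative.

We give each slot one level $\alpha_{w,i}$ of $A$ and one level $\beta_{w,i}$ of $B$. One of the two is $z_{w,i}$, and we call the other *inherited*. The slots of the empty word inherit the $h$ levels of $A_0$. The slots of $wt$ inherit the levels $z_{w,i}+t$ with $j_{w,i}\ge t$, of which there are $h_{wt}$ by (12). Within a word, inherited levels of $A$ are listed decreasingly, and those of $B$ increasingly. We define $z_{w,i}$ by

$$\alpha_{w,i}-\beta_{w,i}=s_{w,i}, \tag{13}$$

proceeding by induction on $g=|w|$.

We claim that the inherited levels of $w$ are distinct and differ from $1/\eta_w$ by less than $\varepsilon_g/2$. This is clear for $g=0$. Suppose it holds for $w$. Then two inherited levels of $w$ differ by less than $\varepsilon_g$. So (13) shows that $z_{w,i}$ is strictly increasing in $i$ for even $g$, and strictly decreasing for odd $g$. It also gives

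$$|z_{w,i}-\eta_w|<(n+\tfrac12)\varepsilon_g<\varepsilon_{g+1}/2.$$

Since $\eta_w+t=1/\eta_{wt}$, the claim holds for $wt$.

These estimates do not depend on the choices. For small $\varepsilon$, therefore, all $z_{w,i}$ lie in $(0,1)$, and along the order of the slots the $\alpha_{w,i}$ strictly decrease and the $\beta_{w,i}$ strictly increase. They are exactly the positive levels of $A$ and $B$. So Lemma 2.4 applies.

The two owners in a slot are its own parameter and either $0$ or a parameter of a shorter word. Hence the exponent differences are independent, and the point is balanced.

Different choices give different points. The integer parts of the coordinates are the $j_{w,i}$, and the order of the fractional parts determines the slot of each parameter.

*The count.* By Lemmas 2.3 and 2.1, for large $T$ the number of positive regular solutions is at least

$$\bigl((n/2)!\bigr)^2\prod_{|w|\le D-2}\frac{h_w!}{\prod_{j=0}^K\bigl(h_w(\rho_j-\rho_{j+1})\bigr)!}. \tag{14}$$

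The distribution $(\rho_j-\rho_{j+1})_{j=0}^K$ has entropy, in bits,

$$\sum_{t=1}^{K-1}t2^{-t}+(K-1)2^{1-K}=2-2^{2-K}.$$

For fixed $K$ and $D$, Stirling's formula shows that (14) equals

$$n!\;2^{\chi n+O(\ln n)},\qquad\chi=\Bigl(1-\frac1D\Bigr)(2-2^{2-K})-1.$$

Choose $K$ and $D$ so large that $2^\chi>\gamma$.

For arbitrary $n$, use the largest multiple $n'\le n$ of $D2^{KD}$. Append the diagonal blocks $\operatorname{diag}(c_{n'+1},\dots,c_n)$ to $A$ and $I$ to $B$, and prescribe $n-n'$ new positive eigenvalues. Every positive regular solution extends to one of the enlarged problem. Since $n!/n'!$ is bounded by a polynomial in $n$, the theorem follows. $\square$

Together with $n^n\le\mathrm e^nn!$, Theorem 3.5 proves the second part of (3).

## 4. Examples

**Example 4.1.** The bound $n!$ already fails for $n=2$ and $q=1$. Let

$$A(c)=\begin{pmatrix}c_2&3c_1\\3c_1&-c_2\end{pmatrix},\qquad B(c)=\begin{pmatrix}1&c_1\\c_1&1\end{pmatrix},\qquad(\lambda_1,\lambda_2)=(3,-5).$$

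Then $\det(A(c)-\lambda B(c))=\lambda^2-c_2^2-(3-\lambda)^2c_1^2$, so the equations are $c_2^2=9$ and $c_2^2+64c_1^2=25$. At all four points $(\pm\frac12,\pm3)$ the matrix $B(c)$ is positive definite and the Jacobian is nonsingular. By Theorem 3.1, $N(2,1)=N(2,2)=4$.

**Example 4.2.** Suppose the only variable part of the mass matrix is $c_1vv^T$, as for a single adjustable point mass. By (11) with $r=1$, the maximal number of regular solutions over all such families lies between $\frac12n!\,(H_n-1)$ and $n!\,(H_n+1)$. Thus even a rank one variation rules out any bound of the form $Cn!$.

**Example 4.3.** Table 1 evaluates the lower bound (11) and the upper bound (7) for $q=1$.

Table 1. Bounds for $N(n,1)/n!$

| $n$ | $r$ | Lower bound | Upper bound |
|---|---|---|---|
| 10 | 6 | 3.85 | 20.3 |
| 100 | 76 | 107 | 420 |
| 1000 | 826 | 1959 | 6487 |

Regular solutions persist under small changes of the matrices in (1) and of the eigenvalues, so each of our lower bounds on the number of solutions holds on an open set of data. The families of Section 3 are badly scaled, however. Our results concern the maximum number of solutions, and we make no claim about the number for a typical structure.
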